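# Quasi-Polynomial Value Functions in Stochastic Constant Capacitated Lot-Sizing with Backlogging

Claude

*Autonomous unpublished manuscript*

Stochastic lot-sizing with backlogging and a constant capacity can be solved in polynomial time on any scenario tree, once the initial inventory is given. We show that this result cannot be extended to a full description of the optimal value function. For trees with at most $n$ nodes and $T$ periods, $\log n\le T\le n$, the worst-case number of breakpoints is $(2+T/\log n)^{\Theta(\log n)}$. The same holds for the number of disjoint inventory intervals on which production is optimal. There can be $n^{\Omega(\log n)}$ of each even if only demand is random, unit costs are constant, and the setup cost grows by any fixed factor $\rho>1$ per period. In contrast, there are only $\mathcal O(n^4T)$ if setup costs do not increase in conditional expectation. We also compute the reorder point in quasi-polynomial time. Under the Exponential Time Hypothesis, this time is optimal up to a constant factor in the exponent.

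*Key words:* lot-sizing; scenario tree; value function; reorder point; lower bounds

*MSC subject classification:* Primary: 90C39, 90C15; Secondary: 90B05, 90C31, 68Q17

---

## 1. Introduction

The lot-sizing problem asks when and how much to produce so that setup, production and inventory costs are minimized. With a constant capacity, the deterministic problem is polynomially solvable (see Florian and Klein [5] and Van Vyve [17]). Uncertain data are commonly described by a scenario tree with $n$ nodes and $T$ periods. Polynomial time algorithms for this model include those of Guan and Miller [10], Guan and Liu [9], and Jiang and Guan [13].

Guan [8] proved two results for the capacitated problem with backlogging. If all leaves are in period $T$ and every other node has at least two children, then the whole optimal value function can be computed in $\mathcal O(n^4)$ time. If the capacity is constant, then on any tree an optimal solution for one initial inventory can be computed in $\mathcal O(n^2T\log n)$ time. The first result describes the cost at every inventory level. The second only evaluates it at $\mathcal O(nT)$ levels.

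In this paper we determine how far the second result can be improved toward the first. For stochastic constant capacitated lot-sizing (SCCLS) with backlogging, we prove the following.

1. For $\log n\le T\le n$, the worst-case numbers of breakpoints and of production intervals are $(2+T/\log n)^{\Theta(\log n)}$ (Theorems 4.1 and 5.1). In particular, they are polynomially bounded exactly when $T=\mathcal O(\log n)$.
2. Suppose that only demand is random, unit costs are constant, and the setup cost is multiplied by a fixed factor $\rho$ in each period. Then these numbers are $\mathcal O(n^4T)$ for $\rho\le1$, and can be $n^{\Omega(\log n)}$ for every $\rho>1$ (Theorems 4.1 and 5.2).
3. For inputs of encoding length $E$, the reorder point can be found in $E^{\mathcal O(\log E)}$ time. Under the Exponential Time Hypothesis (ETH), it cannot be located within one eighth of the capacity in $E^{o(\log E)}$ time (Theorems 4.2 and 5.1).

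To our knowledge, no superpolynomial lower bound was known for this value function. The closest work in inventory theory concerns independent demands. Chen and Lambrecht [3] showed that the natural capacitated version of Scarf's $(s,S)$ policy [16] need not be optimal. Gallego and Scheller-Wolf [7] and Chen [2] gave partial descriptions of optimal policies through generalized convexity, and we use Chen's notion in Section 5. Rossi, Chen and Tarim [15] gave an example in which the production region is disconnected.

The closest work in parametric optimization concerns shortest paths. There Carstensen [1] and Mulmuley and Shah [14] obtained $n^{\Omega(\log n)}$ breakpoints, Gajjar and Radhakrishnan [6] did so for planar graphs, and Gusfield [11] proved an $n^{\mathcal O(\log n)}$ upper bound. Our recursion in Lemma 4.2 adapts the idea behind these constructions. They do not apply directly, because each lot-sizing node has a convex inventory cost with a single breakpoint. Our main step is to show that setups can nevertheless generate any piecewise linear function, over a range of many capacities, with polynomially many nodes.

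Section 2 introduces the notation, and Section 3 constructs value functions of prescribed shape. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 concludes.

## 2. Notation and a Mathematical Formulation

We follow the notation of [8]. The scenario tree has node set $\mathcal V$, with $n=|\mathcal V|\ge2$ and root $1$. Node $i$ has parent $i^-$, children $\mathcal C(i)$, period $t(i)$, probability $p_i$ and demand $d_i$. All leaves are in period $T$. The total demand on the path from the root to $i$ is $d_{1i}$. We scale the capacity to one. For an initial inventory $s_{1^-}=s\in\mathbb R$, the problem is

$$
\begin{aligned}
\min\quad&\sum_{i\in\mathcal V}(\alpha_ix_i+\beta_iy_i+h_is_i^++b_is_i^-)\\
\text{s.t.}\quad&s_i=s_{i^-}+x_i-d_i,\qquad 0\le x_i\le y_i,\qquad y_i\in\{0,1\}\qquad\forall\, i\in\mathcal V.
\end{aligned}
$$

Here $s_i^+$ and $s_i^-$ are the positive and negative parts of $s_i$. All data are nonnegative, $\beta_i>0$, and the costs include the factor $p_i$. A *$\rho$-instance* is an instance with

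$$\alpha_i=0,\qquad h_i=b_i=p_i,\qquad \beta_i=p_i\rho^{\,t(i)-T}.$$

In such an instance only demand is random.

As the state we use the *supply* $X$, which is the initial inventory plus all production so far. Let $g_i(X)=h_i(X-d_{1i})^++b_i(d_{1i}-X)^+$. The backward recursion is

$$
G_i=g_i+\sum_{\ell\in\mathcal C(i)}H_\ell,\qquad
H_i(X)=\min\Big\{G_i(X),\ \beta_i+\min_{0\le x\le1}\big[\alpha_ix+G_i(X+x)\big]\Big\}.\tag{1}
$$

The optimal value function is $H_1$. The *production set* is $R=\{s:H_1(s)<G_1(s)\}$. It consists of the initial inventories at which every optimal solution produces in the first period. Its components are the *production intervals*, and $\sup R$ is the *reorder point*.

Piecewise linear functions are always continuous and have finitely many pieces. Logarithms have base 2, and $\|s\|$ is the distance from $s$ to the nearest integer.

**OBSERVATION 1** *If $s'>s+T$, then $G_1'(s)\le G_1'(s')$ whenever both derivatives exist.*

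PROOF. Take production plans attaining $G_1(s)$ and $G_1(s')$, with supplies $X_i$ and $X_i'$. For small $\delta>0$ we have $X_i\le X_i'-\delta$ at every node. Use the same plans from $s+\delta$ and $s'-\delta$. Convexity of the $g_i$ gives $G_1(s+\delta)+G_1(s'-\delta)\le G_1(s)+G_1(s')$. □

## 3. A Framework for Constructing Value Functions

For $\kappa\ge0$, define

$$P_\kappa f(s)=\min\Big\{f(s),\ \kappa+\min_{0\le x\le1}f(s+x)\Big\}.$$

An *expression* is a rooted tree in which every vertex $v$ has a convex piecewise linear function $\phi_v$, and every non-root vertex has a *charge* $\kappa_v\ge0$. Put

$$f_v=\phi_v+\sum_{c\text{ child of }v}P_{\kappa_c}f_c.$$

The expression *computes* the function $f_v$ of its root. Its *size* is the number of vertices plus the total number of breakpoints of the $\phi_v$. Its *depth* is the height of the tree.

Computed functions can be translated and multiplied by positive constants. They can be added by merging roots, and $P_\kappa$ can be applied by creating a new root. For any real $\theta$, the following operators also cost one new root:

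$$C_\theta f(s)=\min_{0\le x\le1}\{\theta x+f(s+x)\},\qquad Q_\theta f(s)=\min\{f(s),\ \theta+f(s+1)\}.$$

Indeed, $C_\theta f=P_0(f+\theta s)-\theta s$. If $f$ is $\Lambda$-Lipschitz and $\kappa\ge\Lambda+|\theta|$, then $f+(\theta-\kappa)s$ is nonincreasing, so $Q_\theta f=P_\kappa(f+(\theta-\kappa)s)-(\theta-\kappa)s$. None of the three operators increases the Lipschitz constant.

Let $c$ be a convex function on the integers, with increments $\theta_j=c(j+1)-c(j)$. Since the increments are nondecreasing,

$$\min_{j\in\mathbb Z,\ |j|\le B}\{c(j)+f(s+j)\}=c(-B)+(Q_{\theta_{-B}}\cdots Q_{\theta_{B-1}}f)(s-B).\tag{2}$$

With $c=0$ and $f(s)=|s|$, this gives an expression of size and depth $\mathcal O(B)$ that agrees with $\|s\|$ on $[-B,B]$.

### 3.1 Nonconvex functions on long intervals

We first build a function with exactly two minimizers that are far apart. Each step moves the left minimizer by half a capacity, while the charge keeps the right one in place. Let $w_k=3/4+k/2$ and $Z_k=\{-w_k,0\}$, and define

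$$
\begin{aligned}
f_0(s)&=\|s-\tfrac18\|-\tfrac18+2\operatorname{dist}(s,[-\tfrac34,0]),\\
f_{k+1}&=P_3\big(16f_k+s/w_k\big)+8\|s+w_{k+1}\|-2.
\end{aligned}\tag{3}
$$

**LEMMA 3.1** *The function $f_k$ vanishes on $Z_k$, and $f_k(s)\ge\operatorname{dist}(s,Z_k)$ for all $s$.*

PROOF. The function $\|s-\frac18\|-\frac18$ is 1-Lipschitz and equals $\operatorname{dist}(s,Z_0)$ on $[-\frac34,0]$. This proves the case $k=0$.

For the induction step, write $w=w_k$ and $w'=w+\frac12$. Let $e(s)=16f_k(s)+s/w$ and $\omega(s)=8\|s+w'\|-2$. Then $e(0)=0$ and $e(-w)=-1$. Since $1/w\le4$,

$$e(s)\ge\min\{12|s|,\ -1+12|s+w|\}.$$

The function $\omega$ is 8-Lipschitz and at least $-2$, with $\omega(0)=0$, $\omega(-w)=2$ and $\omega(-w')=-2$. Hence $f_{k+1}(s)$ is at least the minimum of the four left-hand sides below.

- $12|s|+\omega(s)\ge4|s|$.
- $-1+12|s+w|+\omega(s)\ge1+4|s+w|\ge|s+w'|$.
- $3+12\operatorname{dist}(s,[-1,0])+\omega(s)\ge1+\operatorname{dist}(s,[-1,0])\ge|s|$.
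- $2+12\operatorname{dist}(s,[-w-1,-w])+\omega(s)\ge|s+w'|$. Here the left side equals $8|s+w'|$ on $[-w-1,-w]$ and grows at rate at least 4 outside this interval.

Thus $f_{k+1}(s)\ge\operatorname{dist}(s,Z_{k+1})$. Finally, $f_{k+1}(0)\le e(0)+\omega(0)=0$ and $f_{k+1}(-w')\le3+e(-w)+\omega(-w')=0$. □

**PROPOSITION 3.1** *Every piecewise linear function with $p$ breakpoints on an interval of length $L\ge1$ is computed on that interval by an expression of size $\mathcal O(1+pL^2)$ and depth $\mathcal O(L)$.*

PROOF. The function is an affine function plus a nonnegative combination of $p$ functions $\pm|s-a|$, with $a$ in the interval. It therefore suffices to compute $-|s|$ on $[-L,L]$.

Choose $k=\mathcal O(L)$ with $w=w_k\ge2L$, and let $m=\lceil w\rceil$. Consider

$$\hat f(s)=\min_{|x|\le m}\{|x|+f_k(s+x)\}=m+(C_{-1}^mC_1^mf_k)(s-m).$$

By Lemma 3.1 and the triangle inequality, on $[-w,0]$ we have $\hat f(s)=\operatorname{dist}(s,Z_k)=w/2-|s+w/2|$. This is the required function, up to translation and a constant.

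Each operator looks only one unit to the right. Hence the values of $\hat f$ on $[-w,0]$ involve the $k+1$ occurrences of $\|\cdot\|$ in (3) only at arguments of magnitude $\mathcal O(L)$. Replace each occurrence by the expression from (2). The result has size $\mathcal O(L^2)$ and depth $\mathcal O(L)$. □

### 3.2 From expressions to scenario trees

Consider an expression of size $\sigma$ and depth $r$ that computes $f$. Suppose that all its charges are positive, and give the root a charge $\kappa>0$ as well. Write

$$\phi_v(s)=\text{const}+a_vs+\sum_jc_{vj}|s-e_{vj}|,\qquad c_{vj}>0.$$

Let $U\ge\sigma$ be an upper bound on all charges, on their reciprocals, and on $\sum_v(|a_v|+\sum_jc_{vj})$. Every $f_v$ is then $U$-Lipschitz.

**PROPOSITION 3.2** *Let $\rho>1$, let $q\ge5$ be an integer with $\rho^q\ge8U^3$, and put $T=1+(r+1)q$. For every bounded interval $J$, there are a $\rho$-instance with $T$ periods and $\mathcal O(\sigma T)$ nodes, and numbers $A$ and $\varepsilon>0$, such that*

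$$\beta_1=\varepsilon\kappa,\qquad G_1(A+s)=\varepsilon f(s)+\mathrm{const}\quad(s\in J).$$

PROOF. After a translation by $A$, we may assume that $J\subseteq[0,S]$ and that all $e_{vj}\ge0$. In this proof, the functions and costs of a node are divided by its probability, and additive constants are omitted.

A vertex $v$ at depth $j$ becomes a node in period $t_v=1+jq$. Put $\tau=T-t_v\ge q$ and $\varepsilon_v=\rho^{-\tau}/\kappa_v$. The setup cost of this node is $\varepsilon_v\kappa_v$, and $\varepsilon_v\le1/(8U^2)$. We attach the following branches to it. All demands not mentioned are zero.

| Type | Branch | Conditional probability | Value on $[0,S+t_v]$ |
|---|---|---|---|
| 1 | For each child $c$, a path of $q-1$ nodes followed by the node of $c$ | $\varepsilon_v/\varepsilon_c$ | $\varepsilon_cP_{\kappa_c}f_c(X)+(q-1)X$ |
| 2 | For each $e_{vj}$, a path of $\tau$ nodes with last demand $e_{vj}$ | $\varepsilon_vc_{vj}$ | $\lvert X-e_{vj}\rvert+(\tau-1)X$ |
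| 3 | A path of $\tau$ nodes | $\pi_+$ | $\tau X$ |
| 4 | A path of $\tau$ nodes with first demand $S+T$ | $\pi_-$ | $-\tau X$ |

Let $\pi_1$ and $\pi_2$ be the total probabilities of types 1 and 2. Since $\varepsilon_v/\varepsilon_c=\rho^{-q}\kappa_c/\kappa_v\le1/(8U)$, we have $\pi_1\le1/8$. Also $\pi_2\le\varepsilon_vU\le1/8$. Define $\pi_\pm$ by

$$\pi_++\pi_-=1-\pi_1-\pi_2,\qquad 1+(q-1)\pi_1+(\tau-1)\pi_2+\tau(\pi_+-\pi_-)=\varepsilon_va_v.\tag{4}$$

Then $|\pi_+-\pi_-|\le2/\tau+1/4<3/4\le\pi_++\pi_-$, so both probabilities are positive.

We verify the last column of the table, and show that $G_v=\varepsilon_vf_v$ on $[0,S+t_v]$, by induction from the leaves of the expression.

*Type 1.* The induction hypothesis gives $H_c=\varepsilon_cP_{\kappa_c}f_c$ on $[0,S+t_c-1]$, and this function is 1-Lipschitz. Each earlier node of the path adds the holding cost $X$. At such a node, in period $t$, the function $G$ is therefore nondecreasing on $[0,S+t]$. Hence $H=G$ on $[0,S+t-1]$.

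*Type 2.* At the last node the setup cost is 1 and production saves at most 1, so $H(X)=|X-e_{vj}|$. The earlier nodes do not produce, as in type 1.

*Type 3.* No node produces, and each pays $X$.

*Type 4.* The supply never exceeds $S+T$. Every fixed production plan therefore has cost $-\tau X$ plus a constant.

Now add the holding cost $X$ of node $v$ to the weighted values of its branches. By (4), the sum is $\varepsilon_vf_v$. This completes the induction, and we take $\varepsilon$ to be the value of $\varepsilon_v$ at the root. There are $\mathcal O(\sigma)$ paths of at most $T$ nodes each, and all leaves are in period $T$. □

## 4. Lower Bounds for SCCLS with Backlogging

### 4.1 Tree programs

A *tree program* has an integer variable $z_v\in\{0,\dots,B_v\}$ at each vertex $v$ of a rooted tree, where $1\le B_v\le B$. Its objective is

$$\sum_v\psi_v(z_v,\lambda)+\sum_{v\ne\text{root}}c_vz_vz_{v^-}.$$

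The parameter $\lambda$ ranges over $[0,\frac12]$, and each $\psi_v(z,\cdot)$ is affine. Let $F(z,\lambda)$ be the minimum when the root variable is fixed to $z$. The *output* of the program is $u(\lambda)=F(1,\lambda)-F(0,\lambda)$.

**LEMMA 4.1** *For a tree program with $m$ variables and height $r$, some expression of size $\mathcal O(mB^3)$ and depth $\mathcal O((r+1)B)$ computes a function $f$ with $f(z+\lambda)=F(z,\lambda)$ for all admissible $z$ and $\lambda$.*

PROOF. Going down from the root, replace non-root variables $z_v$ by $B_v-z_v$ where necessary, so that every $c_v\le0$. After changing the $\psi_v$, we may write the edge terms as $\gamma_v(z_v-z_{v^-})^2$ with $\gamma_v\ge0$.

We proceed by induction on subtrees. Suppose that a $\Lambda$-Lipschitz function $f_c$ represents the optimal values $F_c$ of a child $c$ of $v$. Put $M=2(\gamma_cB^2+2B\Lambda)$ and

$$\tilde f_c(s)=\min_{j\in\mathbb Z,\ |j|\le B}\Big\{\gamma_cj^2+f_c(s+j)+M\operatorname{dist}\big(s+j,[0,B_c+\tfrac12]\big)\Big\}.$$

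By (2), this adds $\mathcal O(B)$ to the size and the depth.

Let $s=z+\lambda$ with $z\in\{0,\dots,B_v\}$, and write $y=z+j$. Every $y\in\{0,\dots,B_c\}$ is available and pays no penalty. Any other $y$ has $|y|\le2B$ and pays at least $M/2$, so it is no better than $y=0$. Therefore

$$\tilde f_c(z+\lambda)=\min_{y\in\{0,\dots,B_c\}}\{\gamma_c(y-z)^2+F_c(y,\lambda)\}.$$

The intervals $[z,z+\frac12]$ are disjoint. Hence some piecewise linear function with $\mathcal O(B)$ breakpoints takes the value $\psi_v(z,\lambda)$ at $z+\lambda$. By Proposition 3.1, it is computed on $[0,B_v+\frac12]$ with size $\mathcal O(B^3)$ and depth $\mathcal O(B)$. Adding it to $\sum_c\tilde f_c$ gives $f_v$. □

**PROPOSITION 4.1** *Consider a tree program with $m$ variables, height $r$ and output $u$. For a suitable $\rho>1$, there are a $\rho$-instance with $T=\mathcal O((r+1)B)$ periods and $\mathcal O(mB^3T)$ nodes, and a number $A$, with the following properties.*

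*(a) For $\lambda\in[0,\frac12]$, we have $A+\lambda\in R$ if $u(\lambda)\le-\frac12$, and $A+\lambda\notin R$ if $u(\lambda)\ge\frac12$.*

*(b) The set $R$ contains $(-\infty,A-1]$. If $u\ge\frac12$ throughout $[0,\frac12]$, then $R=(-\infty,s_0)$ for some $s_0<A$.*

*(c) Suppose that $u$ is at most $-\frac12$ at the odd-indexed points and at least $\frac12$ at the even-indexed points of a sequence $\lambda_1<\dots<\lambda_{2N+1}$. Then $H_1$ has at least $N$ breakpoints.*

*If the program has rational data, then any fixed $\rho>1$ can be used instead, with $n$ polynomial in $B$ and the encoding length of the program. If $\rho$ is also rational, the construction takes time polynomial in the same quantities.*

PROOF. Take the expression of Lemma 4.1, of size $\sigma$, and replace each zero charge by $1/(8\sigma)$. Since $P_\kappa$ is nonexpansive in the supremum norm, the computed function changes by at most $1/8$. Call the new function $f$, and let $\Lambda\ge1$ be a Lipschitz constant for it.

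Add to $f$ a convex function with slopes $-6\Lambda$, $-2\Lambda$ and $2\Lambda$, and with breakpoints $0$ and $\frac32$. Apply Proposition 3.2 with $\kappa=2\Lambda$, $q=5$, a sufficiently large $\rho$, and $J=[-T-3,T+4]$. This choice of $J$ is possible because $T$ does not depend on $J$.

Let $G(s)=G_1(A+s)/\varepsilon$. Its slopes satisfy

$$G'\le-5\Lambda\ \text{ on }(-\infty,0),\qquad -3\Lambda\le G'\le-\Lambda\ \text{ on }(0,\tfrac32),\qquad G'\ge\Lambda\ \text{ on }(\tfrac32,\infty).$$

These bounds hold inside $J$ by construction, and outside $J$ by Observation 1. Define

$$\Delta(s)=G(s)-\min_{0\le x\le1}G(s+x)-2\Lambda.$$

Then $H_1(A+s)=\varepsilon(G(s)-\Delta(s)^+)$, and $A+s\in R$ if and only if $\Delta(s)>0$. The minimum is attained at $x=1$ for $s\le\frac12$, and at $x=(\frac32-s)^+$ otherwise. It follows that:

- $\Delta\ge3\Lambda$ on $(-\infty,-1]$, and $\Delta$ is strictly decreasing on $[-1,0]$;
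- on $[0,\frac12]$, $\Delta(\lambda)=f(\lambda)-f(1+\lambda)$, which is within $\frac14$ of $-u(\lambda)$;
- $\Delta$ is nonincreasing on $[\frac12,\infty)$, and $\Delta(1)<0$.

This proves (a) and (b). For $\lambda\in[0,\frac12]$ we also obtain

$$H_1(A+\lambda)-H_1(A+1+\lambda)=\varepsilon\big(2\Lambda+\min\{0,\Delta(\lambda)\}\big).$$

In case (c), this difference has equal values at $\lambda_{2j-1}$ and $\lambda_{2j+1}$, and a smaller value at $\lambda_{2j}$. So it has a breakpoint $\lambda$ in each of $N$ disjoint open intervals. Each gives a different breakpoint of $H_1$, at $A+\lambda$ or at $A+1+\lambda$.

For the last statement, note that Lipschitz bounds grow by a constant factor per step of (3). In Lemma 4.1 they grow by a factor $\mathcal O(B)$ per level, apart from summation and terms coming from the data. All numbers in the expression therefore have polynomial bit length. For fixed $\rho$, take $q=\max\{5,\lceil\log_\rho(8U^3)\rceil\}$, which is polynomially bounded. If $\rho$ is rational, the probabilities and costs in Proposition 3.2 also have polynomial bit length. □

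### 4.2 Number of breakpoints

Fix $k\ge1$ and put $D=8B$. The *test points* are

$$\lambda(\xi)=\tfrac14+\sum_{j=1}^k\xi_jD^{-j},\qquad \xi\in\{0,\dots,B\}^k.$$

Since $B/(D-1)\le1/7$, they lie in $[\frac14,\frac12)$ and are ordered lexicographically. A program with root range $\{0,\dots,B\}$ *carries* a quantity $\zeta(\xi)$ if

$$F(z,\lambda(\xi))-F(0,\lambda(\xi))=z\,\zeta(\xi)\qquad\text{for all }z\text{ and }\xi.$$

A similar linear dependence on the entry vertex is used in [6, 14].

**LEMMA 4.2** *For $1\le j\le k$, the digit $\xi_j$ is carried by a program with $2^{j-1}+1$ variables and height $j$. Its coefficients have $\mathcal O(j\log D)$ bits.*

PROOF. Carried quantities can be multiplied by positive constants, added by merging roots, and negated by replacing the root variable $z$ by $B-z$.

Let $\zeta_j=\sum_{i\ge j}\xi_iD^{j-i}$, so that $\xi_j\le\zeta_j\le\xi_j+1/7$. We show at the same time that $\zeta_j$ is carried with $2^{j-1}$ variables and height $j-1$. A single variable with objective $zD(\lambda-\frac14)$ carries $\zeta_1$.

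Take a program that carries $-\zeta_j$, with root variable $y$. Add the term $y^2/2$, and attach a new root $z$ with edge term $yz/D$. Up to a quantity independent of $y$ and $z$, the new optimal value at a test point is

$$\min_{y\in\{0,\dots,B\}}\big\{y^2/2-y(\zeta_j-z/D)\big\}.$$

For every $z$ we have $\zeta_j-z/D\in[\xi_j-\frac18,\xi_j+\frac17]$, so the minimizer is $y=\xi_j$. The new program thus carries $\xi_j/D$, and after scaling it carries $\xi_j$.

Finally, $\zeta_{j+1}=D(\zeta_j-\xi_j)$ is carried with $2^{j-1}+(2^{j-1}+1)-1=2^j$ variables and height $j$. Each round adds $\mathcal O(\log D)$ bits to the coefficients. □

**THEOREM 4.1** *For all sufficiently large $n$ and $\log n\le T\le n$, some instance of SCCLS with backlogging with at most $n$ nodes and at most $T$ periods has*

$$(2+T/\log n)^{\Omega(\log n)}$$

*breakpoints and production intervals. For every fixed $\rho>1$, there are $\rho$-instances with at most $n$ nodes and with $n^{\Omega(\log n)}$ breakpoints and production intervals. In the second statement the implied constant depends on $\rho$.*

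PROOF. Take the program that carries $\xi_k$, and add $-z/2$ at its root. Its output at $\lambda(\xi)$ is $\xi_k-\frac12$. There are $(B+1)^{k-1}$ test points with $\xi_k=0$, and any two are separated by a test point with $\xi_k=1$. By Proposition 4.1, both counts are at least $(B+1)^{k-1}-1$.

For the first statement, the instance has $\mathcal O(kB)$ periods and $\mathcal O(2^kkB^4)$ nodes. Choose $B=\lceil(T/\log n)^{1/8}\rceil$ and $k=\lfloor\delta\log n\rfloor$, where $\delta>0$ is a small absolute constant. There are then at most $T$ periods and $\mathcal O(n^{1/2+\delta}\log n)\le n$ nodes. Also $B+1\ge(2+T/\log n)^{1/8}$, which gives the bound.

For fixed $\rho$, choose $B=2^k$. The instance has $2^{\mathcal O(k)}$ nodes, and both counts are $2^{\Omega(k^2)}$. □

**REMARK 4.1** *Theorem 4.1 is consistent with the $\mathcal O(n^2T\log n)$ algorithm in [8]. The $\mathcal O(nT)$ points per node that are called breakpoints in Section 5 of [8] suffice to solve the problem for one initial inventory. They need not include all points at which the slope changes.*

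### 4.3 Computing the reorder point

Theorem 4.1 only limits algorithms that write down the value function or the production set. We now give a lower bound for two questions with short answers. We use ETH [12] in the following form: satisfiability of 3-CNF formulas with $N$ variables cannot be decided in $2^{o(N)}$ time.

**THEOREM 4.2** *Assume ETH and fix a rational $\rho>1$. For $\rho$-instances of encoding length $E$, no algorithm running in $E^{o(\log E)}$ time can decide whether $R$ is an interval. No such algorithm can compute the reorder point within additive error $1/8$.*

PROOF. We first show that outputs are closed under two operations. Restricting the root variable to $\{0,1\}$ does not change the output. After this restriction, the substitution $z\mapsto1-z$ negates the output for every $\lambda$. Hence any linear combination of outputs, plus a constant, is an output.

Next, write $\langle a\rangle=\min\{1,\max\{0,a\}\}$. Given a program with binary root $y$ and output $u$, attach a new binary root $z$ with edge term $-yz$. The new output is $\min\{0,u-1\}-\min\{0,u\}=\langle u\rangle-1$. So $\langle u\rangle$ is an output too.

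Consider a 3-CNF formula with $N$ variables and $M=\mathcal O(N^3)$ distinct clauses. We may assume that the all-false assignment does not satisfy it. Put $k=\lceil\sqrt N\rceil$ and $B=2^k-1$. Assign each variable its own bit among the $k^2$ bits of $\xi_1,\dots,\xi_k$. Every truth assignment is then represented by a test point.

Let $u_j$ be the output of the program that carries $\xi_j$. For a variable $v$ stored in $\xi_j$, let $\chi(a)=1$ if the corresponding bit of the integer $a$ is one, and $\chi(a)=-1$ otherwise. The output

$$\eta_v=\chi(0)+\sum_{a=0}^{B-1}\big(\chi(a+1)-\chi(a)\big)\langle u_j-a\rangle$$

equals $\chi(\xi_j)$ at test points. Give the literal $v$ the value $\langle\eta_v\rangle$, and its negation the value $\langle-\eta_v\rangle$. Finally, let

$$u=M-\tfrac12-\sum_{\text{clauses}}\big\langle\text{sum of the values of the literals in the clause}\big\rangle.$$

This is the output of a program of encoding length $2^{\mathcal O(k)}$. Proposition 4.1 converts it, in $2^{\mathcal O(\sqrt N)}$ time, into a $\rho$-instance with $E=2^{\mathcal O(\sqrt N)}$.

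*Case 1: the formula is satisfiable.* At a test point, $u+\frac12$ is the number of violated clauses. Hence $R$ contains $A+\lambda(\xi)>A+\frac14$ for a satisfying $\xi$. It also contains $A-1$, but it does not contain $A+\frac14$. So $R$ is not an interval, and $\sup R>A+\frac14$.

*Case 2: the formula is unsatisfiable.* Take any $\lambda\in[0,\frac12]$, not necessarily a test point. Set $v$ to true exactly when $\eta_v(\lambda)>0$. This assignment violates some clause, and all literals of that clause have value zero. Hence $u(\lambda)\ge\frac12$. By Proposition 4.1(b), $R$ is an interval and $\sup R<A$.

Either algorithm would distinguish the two cases in $2^{o(N)}$ time. □

## 5. Upper Bounds for SCCLS with Backlogging

### 5.1 General setup costs

Let $\Omega_r=\{d_{1k}-j:k\in\mathcal V,\ j=0,\dots,r\}$. The next lemma is a parametric form of the production path property in [8].

**LEMMA 5.1** *Let $r=T-t(i)$. The function $G_i$ is concave on every open interval disjoint from $\Omega_r$. For every open interval $I$ disjoint from $\Omega_{r+1}$, there is a constant $e_{i,I}\in\mathbb R\cup\{+\infty\}$ such that*

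$$H_i(X)=\min\{G_i(X),\ \ \beta_i+\alpha_i+G_i(X+1),\ \ e_{i,I}-\alpha_iX\}\qquad(X\in I).\tag{5}$$

PROOF. The first assertion holds at the leaves. Suppose that it holds at $i$. Then the minimum of $\alpha_iY+G_i(Y)$ over $[X,X+1]$ is attained at an endpoint or in $\Omega_r\cap(X,X+1)$. Both $I$ and $I+1$ avoid $\Omega_r$, so this finite set is the same for all $X\in I$. This gives (5), and (5) shows that $H_i$ is concave on $I$. By (1), the first assertion holds at a node once it holds at all of its children. □

Fix one of the $\mathcal O(nT)$ components $I$ of $\mathbb R\setminus\Omega_T$, and expand (5) from the root for $s\in I$. This is possible because $I+j$ avoids $\Omega_{T-t(i)+1}$ for $0\le j<t(i)$.

Give node $i$ the label $\bot$ if the third alternative of (5) is chosen at $i$ or at an ancestor. Otherwise its label is the number of times the second alternative is chosen on the path to $i$. The dummy parent of the root has label $0$. Then

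$$H_1(s)=\min_{z}\sum_{i\in\mathcal V}\Psi_i(z_{i^-},z_i;s)\qquad(s\in I),\tag{6}$$

where $z$ ranges over labelings and, for $0\le j<t(i)$,

$$
\begin{aligned}
\Psi_i(j,j;s)&=g_i(s+j),&\Psi_i(j,j+1;s)&=\beta_i+\alpha_i+g_i(s+j+1),\\
\Psi_i(j,\bot;s)&=e_{i,I+j}-\alpha_i(s+j),&\Psi_i(\bot,\bot;s)&=0.
\end{aligned}
$$

All other terms are $+\infty$. Each finite term is affine on $I$.

We count the pieces of (6) by divide and conquer, following Gusfield [11] and Fernández-Baca and Slutzki [4]. Take a connected set $K$ of nodes, fix the labels of its neighbors, and minimize the sum of the terms that involve a node of $K$. If the result is finite, it is concave and piecewise linear. Let $\nu(K)$ be the largest number of pieces that can arise.

For concave functions, both the sum and the minimum have at most as many pieces as the operands have together. So if a node $c\in K$ has at most $W$ feasible labels whenever the neighbors of $K$ are fixed, then

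$$\nu(K)\le W\max\Big\{1,\sum_{K'}\nu(K')\Big\},\tag{7}$$

where $K'$ ranges over the components of $K\setminus\{c\}$. A recursion of this kind with $h$ levels gives $\nu(\mathcal V)\le nW^h$.

**THEOREM 5.1** *Every instance of SCCLS with backlogging has $(2+T/\log n)^{\mathcal O(\log n)}$ breakpoints and production intervals. For rational data, $H_1$ and $R$ can be computed with that many arithmetic operations on numbers of polynomial length.*

PROOF. Put $w=\lceil T/\log n\rceil$. For a set $K$, let $a$ be the parent of its top node. Let $c^*$ be a centroid of $K$, so that its removal leaves components of size at most $|K|/2$. If $c^*$ is within distance $w$ of $a$, take $c=c^*$. Otherwise let $c$ be the node at distance $w$ from $a$ on the path to $c^*$. The label of $a$ is fixed, so $c$ has at most $w+2$ feasible labels.

Every component of $K\setminus\{c\}$ that does not contain $c^*$ has size at most $|K|/2$. If a component contains $c^*$, its top node is $w$ periods later than the top node of $K$. The recursion therefore has at most $1+\log n+T/w\le1+2\log n$ levels. Summing over the components $I$, we find that $H_1$ has

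$$\mathcal O(n^2T)\,(w+2)^{1+2\log n}=(2+T/\log n)^{\mathcal O(\log n)}$$

pieces. Fixing the root label to $0$ gives the same bound for $G_1$. The set $R$ is obtained by comparing these two functions.

The recursion is also an algorithm, once the constants in (5) are known. These depend on the values of the $G_i$ on $\Omega_T$. By the proof of Lemma 5.1, such values can be found in polynomial time by running (1) on the points $d_{1k}+j$ with $-T\le j\le t(i)$, as in [8]. Every affine function that occurs is a sum of at most $n$ terms of (6), so all numbers have polynomial length. □

The bound in Theorem 5.1 is increasing in $n$ and $T$. Thus Theorems 4.1 and 4.2 are tight up to constant factors in the exponents.

### 5.2 Setup costs that do not increase in expectation

Now suppose that

$$\beta_i\ge\sum_{\ell\in\mathcal C(i)}\beta_\ell\qquad\forall\,i\in\mathcal V.\tag{8}$$

Since the costs include probabilities, this says that the current setup cost is at least the conditional expectation of the next one. It holds for stationary setup costs and for all $\rho$-instances with $\rho\le1$. The following lemma is the scenario tree version of Chen's result [2] on the width of the X–Y band. Its proof is in Appendix A.

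**LEMMA 5.2** *Under (8), if $H_i(X)<G_i(X)$, then $H_i(X')<G_i(X')$ for every $X'\le X-1$.*

**THEOREM 5.2** *Under (8), there are $\mathcal O(n^4T)$ breakpoints and production intervals. Moreover, $H_1$ and $R$ can be computed in polynomial time.*

PROOF. Consider a component $I$ of $\mathbb R\setminus\Omega_T$. If its length exceeds one, then it avoids every interval $[d_{1k}-T,d_{1k}]$. The costs of all production plans are then affine on $I$ with a common slope, so $H_1$ is affine there.

Suppose that $I$ has length at most one. For each $s\in I$, choose an optimal labeling from the root downward, always taking the earliest alternative in (5) that attains the minimum. We claim that if a node receives integer labels $j$ and $j'$ for $s$ and $s'$, then the supplies $s+j$ and $s'+j'$ differ by less than 2.

The claim holds at the dummy parent of the root. Let $X\le X'$ be the two supplies entering a node, with $X'-X<2$.

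- If both or neither produce, the difference does not change.
- If only $X$ produces, the new difference is at most 1.
- If only $X'$ produces, then $H_i(X')<G_i(X')$ and $H_i(X)=G_i(X)$. Lemma 5.2 gives $X'-X<1$, so the new difference is less than 2.

This proves the claim, and hence $|j-j'|\le2$. Over all of $I$, each node thus uses at most three integer labels and $\bot$. Restricting (6) to these labels does not change its value on $I$. Applying (7) at centroids with $W=4$ gives at most $n\,4^{1+\log n}=4n^3$ pieces on $I$, and $\mathcal O(n^4T)$ pieces in total.

Every subtree also satisfies (8), so the same bound holds for every $H_i$ and $G_i$. Recursion (1) can therefore be carried out on explicit piecewise linear functions in polynomial time. Comparing $H_1$ with $G_1$ gives $R$. □

## 6. Conclusions

We determined the worst-case size of the optimal value function of SCCLS with backlogging, up to a constant factor in the exponent. A single inventory level can be handled in polynomial time on every scenario tree, but a description of all levels can need $n^{\Theta(\log n)}$ pieces. Under ETH, even the reorder point requires quasi-polynomial time. Both effects occur for any fixed geometric growth of the setup cost. Both disappear when setup costs do not increase in conditional expectation.

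Our instances have history-dependent demands and some very small probabilities, although for rational $\rho$ all numbers have polynomial bit length. We do not know whether the lower bounds hold for $\rho$-instances with equally likely scenarios. The best constant in the exponent, and the best polynomial in Theorem 5.2, also remain open.

## Appendix A. Proof of Lemma 5.2

We use the $(C,K)$-convexity of [2], which builds on [7]. For a piecewise linear function $f$ and $\beta\ge0$, let $M_f(X)$ be the supremum of the numbers

$$f'(Y)\quad(Y<X)\qquad\text{and}\qquad\beta+f(Y)-f(Y-1)\quad(Y\le X).$$

Call $f$ *$(1,\beta)$-convex* if

$$\beta+f(X+a)-f(X)\ge aM_f(X)\qquad\text{for all }X\text{ and }0<a\le1.$$

Convex functions are $(1,0)$-convex. The property persists when $\beta$ is increased, because $a\le1$. It is preserved under sums, with the values of $\beta$ added. We show that it passes from $f$ to $F=P_\beta f$.

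Write $M=M_f$, which is nondecreasing. An *order* $x\in[0,1]$ at $Y$ costs $f(Y+x)$, plus $\beta$ if $x>0$. Thus $F(Y)$ is the cost of an optimal order at $Y$.

Let $L=\beta+F(X+a)-F(X)$, and let $x$ be an optimal order at $X+a$. Using the same order at $X$ gives $L\ge aM(X+x)\ge aM(X)$. If $a+x\le1$, ordering $a+x$ at $X$ gives $L\ge0$. Otherwise $x>0$ and $a'=a+x-1\in(0,a]$, and ordering $1$ at $X$ gives $L\ge a'M(X+1)$. Hence in all cases

$$L\ge aM^*,\qquad\text{where }M^*=\max\big\{M(X),\ \min\{0,M(X+1)\}\big\}.$$

It remains to show that $M_F(X)\le M^*$.

First consider $F'(Y)$ with $Y<X$. Since $F'$ is piecewise constant, we may assume that $f$ is differentiable at $Y$ and at $Y+1$. Let $v$ be an optimal order at $Y$.

- If $v=0$, then $F\le f$ with equality at $Y$. So $F'(Y)=f'(Y)\le M(X)$.
- If $v=1$, then likewise $F'(Y)=f'(Y+1)\le M(X+1)$. This slope is nonpositive by the optimality of $v$.
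- If $0<v<1$, then $F\le\beta+f(Y+v)$ near $Y$, with equality at $Y$. So $F'(Y)=0$. Moreover $f$ has nonnegative slope just to the right of $Y+v$, so $M(X+1)\ge0$.

Next consider $m=\beta+F(Y)-F(Y-1)$ with $Y\le X$. Let $v$ be an optimal order at $Y-1$.

- If $v=0$, then $m\le\beta+f(Y)-f(Y-1)\le M(X)$.
- If $v=1$, then $m=F(Y)-f(Y)\le\min\{0,\beta+f(Y+1)-f(Y)\}\le\min\{0,M(X+1)\}$.
- If $0<v<1$, then $m\le f(Y)-f(Y-1+v)$. This difference is nonnegative by the optimality of $v$, and it is at most $(1-v)M(X)$. Hence $m\le M(X)$.

Thus $F$ is $(1,\beta)$-convex.

By (1), $H_i=P_{\beta_i}(G_i+\alpha_iX)-\alpha_iX$. Induction from the leaves, using (8), now shows that $G_i$ and $H_i$ are $(1,\beta_i)$-convex. Let $f=G_i+\alpha_iX$. If $H_i(X)<G_i(X)$, then $\beta_i+f(X+a)-f(X)<0$ for some $a\in(0,1]$, and so $M_f(X)<0$. For $X'\le X-1$ it follows that $\beta_i+f(X'+1)-f(X')<0$. Therefore $H_i(X')<G_i(X')$. □
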